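\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Bregman\\ Plug-and-Play Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman Plug-and-Play methods combine a learned denoiser with a geometry adapted to the data-fidelity term. Hurault, Kamilov, Leclaire and Papadakis proved that two such methods, B-RED and B-PnP, converge to critical points of explicit nonconvex functionals. Their proof relies on the nonsmooth Kurdyka--\L{}ojasiewicz (KL) inequality, on an abstract theorem for gradient-like sequences, and on a characterization of Bregman proximal operators. We prove both convergence theorems, under the original assumptions, without these three tools. The decrease of the objective at each step controls the gap between the objective and its Moreau envelope. We bound this gap from below by comparing two points of one semi-algebraic curve, and a telescoping sum concludes. The proof needs no stratification, no relative error condition and no study of cluster points.
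\end{abstract}

\section{Introduction}

Variational image restoration estimates an image by solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \lambda f(x)+g(x),
\end{equation}
in which $f$ measures the misfit to the data, $g$ encodes a prior and $\lambda>0$ balances the two. Plug-and-Play (PnP) \citep{venkat} and Regularization-by-Denoising (RED) \citep{romano} supply the prior through a denoiser. For Poisson data, $\nabla f$ is not Lipschitz, and a natural algorithm is the Bregman Proximal Gradient (BPG) method \citep{bbt}, which only asks that $Lh-f$ be convex for a suitable potential $h$.

\citet{hklp} designed a denoiser for this geometry and used it in two algorithms, B-RED and B-PnP. Their main results, Theorems~1 and~2 of the June 2023 preprint, state that the iterates converge to a critical point of an explicit semi-algebraic objective $\Psi$.

The purpose of this paper is to prove these results more simply. We work with the gap between $\Psi$ and its Moreau envelope on a sublevel set $S$,
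\begin{equation}\label{eq:gap}
G(x)=\sup_{z\in S}\ \big\{\Psi(x)-\Psi(z)-M\norm{z-x}^2\big\}.
\end{equation}
Write $\Delta_k=\Psi(x_k)-\Psi(x_{k+1})$ and $r_k=\Psi(x_k)-\lim_j\Psi(x_j)$. The argument comes down to two inequalities, valid for some $b>0$, some $\theta\in(0,1)$ and all large $k$:
\begin{equation}\label{eq:two}
b\,\Delta_k\ \ge\ G(x_k)\ \ge\ \tfrac14\, r_k^{2-2\theta}.
\end{equation}
The first holds because $x_{k+1}$ solves a minimization problem in which every $z\in S$ competes. The second holds for any bounded semi-algebraic function on a bounded set, even a discontinuous one, and we prove it in a few lines (Lemma~\ref{lem:gap}). Together they bound $\sqrt{\Delta_k}$, and hence $\norm{x_{k+1}-x_k}$, by a multiple of $r_k^\theta-r_{k+1}^\theta$.

Section~\ref{sec:prior} presents the denoiser and Section~\ref{sec:pnp} the two convergence theorems. Section~\ref{sec:poisson} discusses Poisson data. The appendices contain complete proofs. They use only textbook convex analysis and three basic facts on semi-algebraic sets, all stated in Appendix~\ref{app:def}.

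\section{Related Works}

\noindent{\bf Convergence through the KL inequality}
\citet{hklp} follow the scheme of \citet{abs} and \citet{bstv}. They check a sufficient decrease condition, a relative error condition and a continuity condition, then invoke an abstract convergence theorem and the nonsmooth KL inequality \citep{bdl}. The simplest complete version of this scheme that we know is due to \citet{lt}, who use slopes in place of subgradients. They prove the KL inequality for smooth functions on manifolds, extend it by stratification, make it uniform over the set of cluster points, and sum a recursion between consecutive step lengths.

Their work is the closest to ours. Following a curve of nearly worst points, one on each level set, is the talweg idea of \citet{kurdyka}, and \citet[Theorem~4.1]{lt} select this curve with the same quadratic tolerance as we do. The difference is that we select it for $G$ rather than for the gradient norm. Since $G$ involves only function values, a finite difference replaces the chain rule, and the reduction to smooth functions disappears. Since $G(x_k)$ is controlled by the step that leaves $x_k$, so do the relative error condition and the recursion. The final telescoping sum is the classical argument of \L{}ojasiewicz, in the discrete form of \citet{ama}.

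\medskip
\noindent{\bf Bregman optimization}
Gap functions serve as substitutes for the gradient norm in the proximal Polyak--\L{}ojasiewicz condition of \citet{kns} and in its Bregman version \citep{zdll}. There a lower bound on the gap is a condition for linear convergence. We obtain criticality by passing to the limit in the minimality of the update, as in \citet[Proposition~3.1]{zdll}. The reading of BPG as a proximal point method is used by \citet{atp}. Recently, \citet{cfs} treated limits on the boundary of $\dom h$ through a scaled KL inequality. The assumptions considered here exclude such limits.

\medskip
\noindent{\bf Proximal denoisers}
\citet{gn} characterize proximal operators of nonconvex penalties through convex potentials, and \citet{hlp} apply this to gradient-step denoisers. \citet{hklp} extend the characterization to the Bregman setting. Only one implication is needed, and we reduce it to the fact that a stationary point of a concave function is a maximizer. The underlying convex duality is theirs.

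\section{Bregman denoising prior}\label{sec:prior}

\noindent{\bf Notations}
The potential $h:\R^n\to\R\cup\{+\infty\}$ is of Legendre type (Appendix~\ref{app:def}) and $\mathcal C^2$ on $U=\operatorname{int}\dom h$. We set $U^*=\operatorname{int}\dom h^*=\dom\nabla h^*$. For any function $w$ differentiable at $y$, let
\[
D_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle .
\]
This expression is linear in $w$. If $w$ is differentiable on $U$ and convex on a convex subset of $U$ containing $x$ and $y$, then
\begin{equation}\label{eq:sym}
0\le D_w(x,y)\le D_w(x,y)+D_w(y,x)=\langle\nabla w(x)-\nabla w(y),x-y\rangle .
\end{equation}

\noindent{\bf Bregman Score Denoiser}
Let $g$ be differentiable on $U$. We omit the noise level, which is fixed, from the notation. The denoiser of \citet{hklp} and its associated potential are
\begin{equation}\label{eq:denoiser}
\B(y)=y-(\nabla^2h(y))^{-1}\nabla g(y),\qquad
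\psi(y)=\langle\nabla h(y),y\rangle-h(y)-g(y),\qquad y\in U.
\end{equation}
As in their paper, invertibility of $\nabla^2h$ is part of this definition.

\begin{proposition}[Proof in Appendix~\ref{app:prox}]\label{prop:prox}
Suppose that $\B(U)\subset U$ and that $\psi\circ\nabla h^*$ is convex on $U^*$. Then $\B$ is continuous, and
\begin{equation}\label{eq:phi}
\phi(\B(y))=g(y)-D_h(\B(y),y)\quad(y\in U),\qquad \phi=+\infty\ \text{ outside }\B(U),
\end{equation}
defines a function $\phi$ unambiguously. For every $y\in U$, the point $\B(y)$ minimizes $\phi+D_h(\cdot,y)$.
\end{proposition}

\section{Plug-and-Play convergence with the Bregman Score Denoiser}\label{sec:pnp}

\subsection{Bregman Proximal Gradient (BPG) algorithm}

For an objective $\Psi=F+\Reg$ with $F$ differentiable on $U$, a BPG step from $x\in U$ with stepsize $\tau>0$ is
\begin{equation}\label{eq:bpg}
x^+\in T_\tau(x)=\argmin_{z\in\R^n}\Big\{\Reg(z)+\langle\nabla F(x),z-x\rangle+\frac1\tau D_h(z,x)\Big\}.
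\end{equation}
Both algorithms are of this form. In the following assumption, $\Psi$ is the objective of the algorithm under study.

\begin{assumption}\label{ass:one}~
\begin{itemize}
\item[(i)] $h$ is of Legendre type and $\mathcal C^2$ on $U$.
\item[(ii)] $f:\R^n\to\R\cup\{+\infty\}$ is semi-algebraic, coercive, finite on $\dom h$ and $\mathcal C^1$ on $U$.
\item[(iii)] $L_fh-f$ is convex on $U$ for some $L_f>0$.
\item[(iv)] $h$ is strongly convex on bounded convex subsets of $\dom h$. For each $\alpha>0$, the maps $\nabla h$ and $\nabla f$ are Lipschitz on $\{x\in U:\Psi(x)\le\alpha\}$.
\item[(v)] The regularizer ($g$ for B-RED, $\phi$ for B-PnP) is semi-algebraic and bounded below.
\end{itemize}
\end{assumption}

\subsection{Bregman Regularization-by-Denoising (B-RED)}

B-RED is the iteration \eqref{eq:bpg} with $F=\lambda f+g$ and with $\Reg=i_C$, the indicator function of a constraint set $C$. It starts from $x_0\in C\cap U$.

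\begin{assumption}\label{ass:two}~
\begin{itemize}
\item[(i)] $C\subset\overline{\dom h}$ is compact, convex and semi-algebraic, and it meets $U$.
\item[(ii)] $\nabla g$ is Lipschitz, and $L_gh-g$ is convex on $C\cap U$ for some $L_g>0$.
\end{itemize}
\end{assumption}

The stepsize is found by backtracking. Fix $\delta,\eta\in(0,1)$ and an initial stepsize $\bar\tau>0$. At iteration $k$, start from $\bar\tau$ or from the previous stepsize, and multiply $\tau$ by $\eta$ until
\begin{equation}\label{eq:test}
F(x_k)-F(T_\tau(x_k))\ge\frac\delta\tau D_h(T_\tau(x_k),x_k).
\end{equation}
Then set $\tau_k=\tau$ and $x_{k+1}=T_{\tau_k}(x_k)$.

\begin{thm}[Proof in Appendix~\ref{app:red}]\label{thm:red}
Under Assumptions~\ref{ass:one} and~\ref{ass:two}, B-RED with backtracking is well defined. The values $(\lambda f+g)(x_k)$ are nonincreasing, $(x_k)$ converges to a critical point of $\Psi=\lambda f+g+i_C$, and $\min_{0\le k\le K}D_h(x_{k+1},x_k)=O(1/K^2)$.
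\end{thm}

\subsection{Bregman Plug-and-Play (B-PnP)}

B-PnP starts from $x_0\in U$ and applies the denoiser after each mirror step on $\lambda f$:
\begin{equation}\label{eq:pnp}
x_{k+1}=\B(Y(x_k)),\qquad Y=\nabla h^*\circ(\nabla h-\lambda\nabla f).
\end{equation}

\begin{thm}[Proof in Appendix~\ref{app:pnp}]\label{thm:pnp}
Suppose that $\psi\circ\nabla h^*$ is convex on $U^*$, that $\B(U)\subset U$ and that $(\nabla h-\lambda\nabla f)(U)\subset U^*$. Let Assumption~\ref{ass:one} hold with $\lambda L_f<1$, and set $\Psi=\lambda f+\phi$. Then along B-PnP the values $\Psi(x_k)$ are nonincreasing, $(x_k)$ converges to a critical point of $\Psi$, and $\min_{0\le k\le K}D_h(x_{k+1},x_k)=O(1/K^2)$.
\end{thm}

\begin{remark}
These statements contain Theorems~1 and~2 of \citet{hklp}. The rate stated there is $O(1/K)$, and the better rate is the usual by-product of finite length. Their Theorem~2 asks for $\B(U)\subset\dom h$, but they impose (iv) on $\{x\in\dom h:\Psi(x)\le\alpha\}$. This requires $\nabla h$ to exist on $\B(U)$, so that $\B(U)\subset U$, which their Proposition~1 also assumes.
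\end{remark}

\section{Application to Poisson inverse problems}\label{sec:poisson}

For photon counts $v_i$ and a nonnegative matrix $A$ without zero rows, one takes $U=\R^n_{++}$ and
\[
f(x)=\sum_i\big((Ax)_i-v_i\log(Ax)_i\big),\qquad h(x)=-\sum_j\log x_j .
\]
In general, neither this $f$ nor a potential $g$ built from a softplus network is semi-algebraic. Both are real analytic on $U$, however. The standard remedy is to pass to subanalytic sets \citep{bdl}, and our proof allows it.

\begin{corollary}[Proof in Appendix~\ref{app:analytic}]\label{cor:analytic}
If $h$, $f$ and $g$ are real analytic on $U$, then Theorems~\ref{thm:red} and~\ref{thm:pnp} hold without assuming that $f$, $g$ or $\phi$ is semi-algebraic.
\end{corollary}

The other hypotheses remain in force, and we do not claim to verify them for a trained network. In particular, Assumption~\ref{ass:one}(iv) requires the sublevel sets to stay away from the boundary of the orthant.

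\section{Conclusion}

The convergence of B-RED and B-PnP follows from the two inequalities in \eqref{eq:two}. The second is an inequality of \L{}ojasiewicz type, stated for the Moreau gap rather than for subgradients. In this form it can be proved directly for nonsmooth functions, and it applies directly to a proximal step.

\appendix

\section{Definitions}\label{app:def}

\noindent{\bf Legendre functions}
A proper lower semicontinuous convex function $h$ is of Legendre type if it is differentiable and strictly convex on $U=\operatorname{int}\dom h\neq\emptyset$, and $\norm{\nabla h(x)}\to\infty$ whenever $x\in U$ tends to a boundary point of $U$. Then $\partial h$ is empty outside $U$, and $\nabla h:U\to U^*$ is a homeomorphism with inverse $\nabla h^*$. If a convex set $C$ meets $U$, then $\partial(h+i_C)=\partial h+\partial i_C$. We also use that a differentiable convex function on an open convex set is $\mathcal C^1$. See \citet[Theorems~26.1, 26.5, 23.8 and~25.5]{rock}.

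\medskip
\noindent{\bf Critical points}
A point $x$ with $\Psi(x)$ finite is critical if $0$ is a limiting subgradient of $\Psi$ at $x$. It suffices that $\Psi(z)\ge\Psi(x)-M\norm{z-x}^2$ for all $z$ near $x$, since $0$ is then a Fr\'echet subgradient.

\medskip
\noindent{\bf Semi-algebraicity}
A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semi-algebraic if its graph, over the set where it is finite, is semi-algebraic. We use three classical facts.
\begin{itemize}
\item[(S1)] \emph{Tarski--Seidenberg.} A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. This covers sums, partial infima and partial suprema of semi-algebraic functions. Semi-algebraic subsets of $\R$ are finite unions of points and intervals \citep[Chapter~2]{bcr}.
\item[(S2)] \emph{Choice.} If a semi-algebraic subset of $\R\times\R^n$ projects onto $I\subset\R$, it contains the graph of a semi-algebraic map $I\to\R^n$ \citep[Chapter~6, \S1]{vdd98}.
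\item[(S3)] \emph{Puiseux expansion.} If $\xi:(0,\varepsilon)\to\R^n$ is bounded and semi-algebraic, there is an integer $m\ge2$ such that $\xi(t^m)$ is a convergent power series in $t$ for small $t>0$ \citep[see][]{vdd86}. In particular, $t\mapsto\xi(t^m)$ is Lipschitz on some interval $(0,t_0)$.
\end{itemize}

\section{Proof of Proposition~\ref{prop:prox}}\label{app:prox}

By the inverse function theorem, the convex function $u=\psi\circ\nabla h^*$ is differentiable, hence $\mathcal C^1$. From \eqref{eq:denoiser} we get $\nabla\psi(y)=\nabla^2h(y)\B(y)$. Differentiating $\psi=u\circ\nabla h$ therefore gives $\B=\nabla u\circ\nabla h$, which is continuous.

For $x,y\in U$ and $q=\nabla h(y)$, the definition of $\psi$ gives
\[
g(y)-D_h(x,y)=\langle q,x\rangle-u(q)-h(x).
\]
The right-hand side is concave in $q\in U^*$, with gradient $x-\B(y)$. So, for fixed $x$, every $y$ with $\B(y)=x$ maximizes the left-hand side. Hence \eqref{eq:phi} does not depend on the choice of preimage, and
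\[
\phi(x)=\max_{y\in U}\{g(y)-D_h(x,y)\}\qquad\text{for }x\in\B(U).
\]
Thus $\phi(x)+D_h(x,y)\ge g(y)$ for all $x\in\R^n$ and $y\in U$, with equality at $x=\B(y)$. \qed

\section{The Bregman Proximal Gradient (BPG) algorithm}

\subsection{Convergence analysis through the Moreau gap}

\begin{lemma}\label{lem:gap}
Let $S\subset\R^n$ be bounded, let $\Psi:S\to\R$ be semi-algebraic and bounded below, and let $M>0$ and $c\in\R$. Define $G:S\to[0,\infty)$ by \eqref{eq:gap}. There are $\theta\in(0,1)$ and $\varepsilon>0$ such that
\[
G(x)\ge\tfrac14(\Psi(x)-c)^{2-2\theta}\qquad\text{for all }x\in S\text{ with }c<\Psi(x)<c+\varepsilon .
\]
\end{lemma}

\begin{proof}
We may take $c=0$. By (S1), some interval $(0,\varepsilon)$ is either disjoint from $\Psi(S)$, in which case we are done, or contained in it. For $r\in(0,\varepsilon)$, let $p(r)=\inf\{G(x):x\in S,\ \Psi(x)=r\}$. By (S1) and (S2), there is a semi-algebraic curve $\xi:(0,\varepsilon)\to S$ with
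\[
\Psi(\xi(r))=r,\qquad G(\xi(r))\le p(r)+r^2 .
\]
By (S3), $t\mapsto\xi(t^m)$ is $\ell$-Lipschitz for small $t>0$, for some $m\ge2$ and some $\ell$. Put $s=t-t^m\in(0,t)$, and take $x=\xi(t^m)$ and $z=\xi(s^m)$ in \eqref{eq:gap}. We have
\[
\Psi(x)-\Psi(z)=t^m-s^m\ge t^{m-1}(t-s)=t^{2m-1},\qquad\norm{z-x}\le\ell t^m .
\]
Therefore
\[
p(t^m)\ge G(x)-t^{2m}\ge t^{2m-1}-(M\ell^2+1)\,t^{2m}\ge\tfrac14t^{2m-1}
\]
for small $t$. After shrinking $\varepsilon$, this is the claim with $\theta=1/(2m)$.
\end{proof}

On $U$, the function minimized in \eqref{eq:bpg} equals $\Psi+D_{h/\tau-F}(\cdot,x)-F(x)$. Hence a BPG step with $x^+\in U$ satisfies
\begin{equation}\label{eq:min}
\Psi(x^+)+D_{h/\tau-F}(x^+,x)\le\Psi(z)+D_{h/\tau-F}(z,x)\qquad\text{for all }z\in U.
\end{equation}
If $Lh-F$ is convex on the segment $[x,x^+]$, the choice $z=x$ gives the usual descent inequality
\begin{equation}\label{eq:descent}
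\Psi(x)-\Psi(x^+)\ge(1/\tau-L)\,D_h(x^+,x).
\end{equation}

\begin{thm}\label{thm:bpg}
Let $(x_k)\subset U\cap\dom\Reg$ be a BPG sequence for $\Psi=F+\Reg$ with stepsizes $\tau_k\ge\underline\tau>0$, and let $S=\{x\in U:\Psi(x)\le\Psi(x_0)\}$. Assume that, for some $L,a>0$:
\begin{itemize}
\item[(a)] $\Psi$ is semi-algebraic, $\Reg$ is bounded below and $S$ is bounded;
\item[(b)] $\nabla h$ and $\nabla F$ are Lipschitz on $S$;
\item[(c)] on the convex hull of $S$, $h$ is strongly convex and $Lh-F$ is convex;
\item[(d)] $\Delta_k:=\Psi(x_k)-\Psi(x_{k+1})\ge aD_h(x_{k+1},x_k)$ for all $k$.
\end{itemize}
Then $(x_k)$ converges to some $x^*\in U$, and $\min_{0\le k\le K}D_h(x_{k+1},x_k)=O(1/K^2)$. If $\Psi(x_k)\to\Psi(x^*)$, then $x^*$ is a critical point of $\Psi$.
\end{thm}

\begin{proof}
\textbf{The sublevel set.}
By (a) and (b), $\nabla h$ is bounded on $S$. As $h$ is of Legendre type, the compact set $\overline S$ lies in $U$. So $F$, and hence $\Psi$, is bounded below on $S$. Cover $\overline S$ by a finite union $Q\subset U$ of closed boxes. Then $S=\{x\in Q:\Psi(x)\le\Psi(x_0)\}$ is semi-algebraic. By (d), the iterates stay in $S$ and $\Psi(x_k)$ decreases to a finite limit $c$.

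\smallskip
\textbf{The decrease controls the gap.}
The function $w=h/\underline\tau+(Lh-F)$ is convex on the convex hull of $S$, and $\nabla w$ is $M$-Lipschitz on $S$ for some $M>0$. For $z\in S$, we get from \eqref{eq:sym}, (c) and (d) that
\begin{align*}
D_{h/\tau_k-F}(z,x_k)&\le D_w(z,x_k)\le M\norm{z-x_k}^2,\\
D_{h/\tau_k-F}(x_{k+1},x_k)&\ge-LD_h(x_{k+1},x_k)\ge-(L/a)\Delta_k .
\end{align*}
Inserting these bounds in \eqref{eq:min} and setting $b=1+L/a$ gives
\begin{equation}\label{eq:key}
\Psi(x_k)-\Psi(z)-M\norm{z-x_k}^2\le b\,\Delta_k\qquad\text{for all }z\in S,
\end{equation}
that is, $G(x_k)\le b\Delta_k$.

\smallskip
\textbf{Summation.}
Let $r_k=\Psi(x_k)-c$, so that $\Delta_k=r_k-r_{k+1}$. If $k$ is large and $\Delta_k>0$, then $0<r_k<\varepsilon$ and Lemma~\ref{lem:gap} gives $4b\Delta_k\ge r_k^{2-2\theta}$. By concavity of $r\mapsto r^\theta$,
\[
\sqrt{\Delta_k}=\frac{r_k-r_{k+1}}{\sqrt{\Delta_k}}\le2\sqrt b\;r_k^{\theta-1}(r_k-r_{k+1})\le\frac{2\sqrt b}{\theta}\big(r_k^\theta-r_{k+1}^\theta\big).
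\]
Hence $\sum_k\sqrt{\Delta_k}<\infty$. By (d), $\Lambda=\sum_k\sqrt{D_h(x_{k+1},x_k)}$ is finite, and so
\[
\min_{0\le k\le K}D_h(x_{k+1},x_k)\le\Lambda^2/(K+1)^2 .
\]
Strong convexity of $h$ gives $\sum_k\norm{x_{k+1}-x_k}<\infty$. Thus $x_k\to x^*\in\overline S\subset U$.

\smallskip
\textbf{Criticality.}
Letting $k\to\infty$ in \eqref{eq:key} gives $\Psi(z)\ge c-M\norm{z-x^*}^2$ for $z\in S$. This also holds for $z\in U\setminus S$, where $\Psi(z)>c$. If $\Psi(x^*)=c$, then $x^*$ is critical.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}\label{app:red}

Let $x\in C\cap U$ and $\tau>0$. Problem \eqref{eq:bpg} has a solution because $C$ is compact and $h$ is lower semicontinuous. At a solution, $\partial(h+i_C)=\partial h+\partial i_C$ is nonempty. So every solution lies in $C\cap U$, and it is unique by strict convexity.

With $L=\lambda L_f+L_g$, the function $Lh-F$ is convex on $C\cap U$. By \eqref{eq:descent}, the test \eqref{eq:test} succeeds whenever $\tau\le(1-\delta)/L$. Backtracking therefore stops, with
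\[
\min\{\bar\tau,\ \eta(1-\delta)/L\}\le\tau_k\le\bar\tau ,
\]
and condition (d) of Theorem~\ref{thm:bpg} holds with $a=\delta/\bar\tau$. Since $S$ lies in the bounded convex set $C\cap U$, conditions (a)--(c) follow from Assumptions~\ref{ass:one} and~\ref{ass:two}. The limit $x^*$ lies in $C\cap U$, on which $\Psi=F$ is continuous. So $\Psi(x_k)\to\Psi(x^*)$ and $x^*$ is critical. \qed

\subsection{Proof of Theorem~\ref{thm:pnp}}\label{app:pnp}

The map $Y:U\to U$ is continuous, and $\nabla h(Y(x))=\nabla h(x)-\lambda\nabla f(x)$. Hence, as functions of $z$,
\[
D_h(z,Y(x))\qquad\text{and}\qquad\langle\lambda\nabla f(x),z-x\rangle+D_h(z,x)
\]
differ by a constant. By Proposition~\ref{prop:prox}, \eqref{eq:pnp} is thus a BPG step with $F=\lambda f$, $\Reg=\phi$ and $\tau=1$. Inequality \eqref{eq:descent} with $L=\lambda L_f$ shows that $\Psi(x_k)$ is nonincreasing, and gives (d) with $a=1-\lambda L_f$.

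The value $\Psi(x_0)$ may be infinite, but $x_k\in\B(U)=\dom\phi$ for $k\ge1$. We apply Theorem~\ref{thm:bpg} to $(x_k)_{k\ge1}$. The set $S$ is bounded because $f$ is coercive and $\phi$ is bounded below, and the rest of (a)--(c) is contained in Assumption~\ref{ass:one}. This gives the rate and $x_k\to x^*\in U$.

By continuity, $x^*=\B(Y(x^*))$. By \eqref{eq:phi}, $\Psi\circ\B$ is continuous on $U$. So $\Psi(x_{k+1})=\Psi(\B(Y(x_k)))\to\Psi(x^*)$, and $x^*$ is critical. \qed

\section{Proof of Corollary~\ref{cor:analytic}}\label{app:analytic}

The globally subanalytic sets include the semi-algebraic sets, and the graph over a compact box of any map analytic near that box. Facts (S1)--(S3) hold for this class \citep{vdd86,vdd98}, and therefore so does Lemma~\ref{lem:gap}.

In Theorem~\ref{thm:bpg}, semi-algebraicity served only to apply that lemma. For this purpose $S$ can be replaced by any subset $S'$ containing the iterates, because shrinking $S$ can only decrease $G$. It is thus enough to find such an $S'$ over which the graph of $\Psi$ is globally subanalytic.

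For B-RED, take $S'=S=\{x\in Q\cap C:F(x)\le F(x_0)\}$, with $Q$ as in the proof of Theorem~\ref{thm:bpg}. For B-PnP, cover the compact set $Y(\overline S\cup\{x_0\})$ by a finite union $Q'\subset U$ of compact boxes. By \eqref{eq:phi}, the graph of $\Psi$ over $\B(Q')$ is the image of $Q'$ under the analytic map
\[
y\mapsto\big(\B(y),\ \lambda f(\B(y))+g(y)-D_h(\B(y),y)\big).
\]
So we can take $S'=\{x\in\B(Q'):\Psi(x)\le\Psi(x_1)\}$, which contains $x_k$ for all $k\ge1$. \qed

\end{document}
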